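\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Int}{{\rm Int}\,}
\newcommand{\tr}{{\rm tr}}
\newcommand{\aut}{\mathfrak{aut}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fct}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Linearizable Bellman Equations on Cones: The Irreducible and Stabilizable Case in Continuous Time}
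\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyapunov and Riccati equations are instances of Bellman equations $\dot p=f(p)+s$ on a cone, where $s$ is the running cost and $f$ is concave and quasi-monotone on the whole ambient space. We ask when such an equation becomes linear, up to scaling, in finitely many new variables that depend continuously on $p$ and not on $s$. For irreducible and stabilizable equations, on any finite-dimensional proper cone and with no smoothness assumed, we prove that this happens for exactly four families: linear equations, Riccati equations on irreducible symmetric cones, Kullback--Leibler equations with an optional birth term, and a mixed family with one quadratic coordinate. In the three nonlinear cases the linear system can be chosen strictly positive for every interior cost $s$. For the matrix Riccati equation of any controllable pair of order $n$, the least dimension of such a linearization is the Catalan number $\frac{1}{n+2}\binom{2n+2}{n+1}$.
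\end{abstract}

\end{frontmatter}

\section{Introduction}

In several optimal control problems the state lies in a cone and the value function is linear, so that dynamic programming reduces to a finite-dimensional equation \cite{PR}. In continuous time this equation reads
\begin{equation}\label{eq:bellman}
\dot p=f(p)+s,
\end{equation}
where $p$ represents the value function and $s$ the running cost. Its equilibria solve the algebraic equation $f(p)+s=0$. Examples are the Lyapunov and Riccati equations, their stochastic versions, the equation for positive systems with linear cost \cite{Rantzer}, and that of Kullback--Leibler (KL) control \cite{Todorov}.

Recently, Wu and Lin \cite{WL}, building on Pates \cite{Pates}, identified the solution of a Lyapunov equation with the Perron--Frobenius vector of a strictly positive \emph{linear} system. For Riccati equations their construction gives only a nonlinear homogeneous system, and they single out the lack of a linearization as the main difficulty. This raises a general question. If additional variables are allowed, which Bellman equations are linear positive systems in disguise?

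Two mechanisms of linearization are classical. The Riccati flow is induced by a linear flow on a Grassmannian \cite{Shayman}, and the KL equation is linear in $e^{-p}$ \cite{Todorov,DT}. In the converse direction, a bilinear embedding of a control system requires a finite-dimensional Lie algebra \cite{KS}. Shnider and Winternitz \cite{SW} classified indecomposable systems with this property up to arbitrary changes of coordinates, which do not retain the cone, the concavity or the additive cost. Walcher \cite{Walcher} related polynomial equations of this kind to Jordan algebras, and Grasselli and Tebaldi \cite{GT} characterized solvable quadratic equations on symmetric cones. We know of no classification in which neither the cone nor the form of $f$ is prescribed.

Our main finding is such a classification. We assume that $f$ is concave and quasi-monotone on the whole space, that the algebraic equation has a solution in the cone for one interior cost (stabilizability), and that no proper face is invariant (irreducibility). The new variables must not depend on $s$. The contributions are as follows.
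\begin{enumerate}
\item Under these assumptions, \eqref{eq:bellman} can be linearized if and only if it is linear, a Riccati equation on an irreducible symmetric cone, a KL equation with an optional birth term, or a member of one mixed family (Theorem \ref{thm:main}). We are not aware of an earlier appearance of the mixed family. In the nonlinear cases, whenever a linearization exists, a strictly positive one exists.
\item The matrix Riccati equation is the Perron--Frobenius problem of an explicit generalized Lyapunov operator (Theorem \ref{thm:ric}). For every controllable pair we determine the least dimension of a linearization (Corollary \ref{cor:catalan}). For stabilizable equations with a controllable pair, any non-scalar state-multiplicative noise rules out linearization (Corollary \ref{cor:no}).
\end{enumerate}

Section \ref{sec:prelim} contains definitions and quoted results. Section \ref{sec:lifts} constructs the linearizations. Section \ref{sec:class} proves that no other equation in our class has one. Three algebraic lemmas are proved in the Appendix.

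{\it Notations:} $\V$ is a real vector space of dimension $d\ge1$, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. Derivatives are written $f'(p)$ and $f''(p)[h,k]$. The bracket of vector fields is $[X,Y]=Y'X-X'Y$, and vectors are identified with constant fields. A linear map is \emph{stable} if its eigenvalues have negative real parts.

\section{Preliminaries on Positive Systems and Bellman Equations}\label{sec:prelim}

\begin{definition}[Cones and positive maps]
A \emph{cone} $\K\subset\V$ is closed, convex and pointed, with nonempty interior. Its dual is $\K^*$. We write $x\le y$ if $y-x\in\K$, and $x\ll y$ if $y-x\in\Int\K$. A linear map $L$ is \emph{positive} if $L\K\subseteq\K$, \emph{strictly positive} if $L(\K\backslash\{0\})\subseteq\Int\K$, and \emph{cross-positive} if $e^{tL}$ is positive for all $t\ge0$. We write $L\in\aut(\K)$ if both $L$ and $-L$ are cross-positive.
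\end{definition}

\begin{fct}[\cite{BNS,Bushell}]\label{fact:PF}
(a) $L$ is cross-positive if and only if $\ell(Lx)\ge0$ for all $x\in\K$, $\ell\in\K^*$ with $\ell(x)=0$. Such an $L$ has an eigenvector in $\K$, and it is stable if and only if $Lx\ll0$ for some $x\gg0$.

(b) If $e^{tL}$ is strictly positive for all $t>0$, this eigenvector is interior and unique up to scaling. It attracts all nonzero trajectories in $\K$ exponentially in the Hilbert metric.
\end{fct}

Two elementary observations will be used repeatedly. If $q$ is a symmetric bilinear map with $q(h,h)\le0$ for all $h$, the Cauchy--Schwarz inequality for $\ell\circ q$ gives
\begin{equation}\label{eq:null}
q(u,u)=0\ \Rightarrow\ q(u,\cdot)=0 .
\end{equation}
If $x\gg0$ and $\ell\in\Int\K^*$, there is a constant $c$ such that
\begin{equation}\label{eq:norm}
\|S\|\le c\,\ell(Sx)\quad\text{for every positive }S .
\end{equation}

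\begin{definition}[Bellman fields]
A map $f:\V\to\V$ with $f(0)=0$ is a \emph{Bellman field} if, for every $\ell\in\K^*$,
\begin{enumerate}
\item[(a)] $\ell\circ f$ is concave;
\item[(b)] $\ell(f(p+x))\ge\ell(f(p))$ whenever $p\in\V$, $x\in\K$ and $\ell(x)=0$ (quasi-monotonicity).
\end{enumerate}
\end{definition}

Both properties hold if $f(p)=\min_u(A_up+r_u)$, where the $A_u$ are cross-positive and the minimum is attained in the cone order. Then \eqref{eq:bellman} is the Bellman equation of the system $\dot\xi=A_u^*\xi$ on $\K^*$ with running cost $\xi(s+r_u)$. The condition $f(0)=0$ is a normalization, since constants can be moved into $s$. For smooth $f$, the two properties say that $f''(p)[h,h]\le0$ and that $f'(p)$ is cross-positive.

By (a), $f$ is locally Lipschitz. Let $\phi_s(t,p)$ be the flow of \eqref{eq:bellman}. By (b), the comparison principle holds \cite{Volkmann}. For $s\in\K$ and $t\ge0$, it shows that $\phi_s(t,\cdot)$ is an order-preserving concave map of $\K$ into itself. Indeed, $0$ and convex combinations of solutions are subsolutions. Moreover $f(\lambda x)\le\lambda f(x)$ for $\lambda\ge1$, so $e^{ct}x$ is a supersolution for $x\gg0$ and large $c$, which excludes blow-up.

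\begin{definition}[Standing assumptions]
A Bellman field is \emph{stabilizable} if $f(\be)\ll0$ for some $\be\in\K$. A subspace $U$ is \emph{invariant} if $f(p+u)-f(p)\in U$ for all $p\in\V$, $u\in U$. The field is \emph{irreducible} if no face of $\K$ other than $\{0\}$ and $\K$ spans an invariant subspace.
\end{definition}

We always take $\be\gg0$, as continuity allows. For smooth $f$, concavity gives $f'(\be)\be\le f(\be)\ll0$, so $f'(\be)$ is stable. Invariance then means that $f'(p)U\subseteq U$ for all $p$.

\begin{definition}[Lifts]
A \emph{lift} of $f$ consists of a finite-dimensional real space $\Z$, a continuous map $\iota:\V\to\Z\backslash\{0\}$ that sends distinct points to distinct lines, and linear maps $L_s$, $s\gg0$, such that
\[
e^{tL_s}\iota(p)\in\R\,\iota(\phi_s(t,p))
\]
for all $p\in\V$ and $t\ge0$ for which the solution exists. The lift is \emph{(strictly) positive} if all $e^{tL_s}$, $t>0$, are (strictly) positive on one cone $\mathcal C\supseteq\iota(\K)$.
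\end{definition}

Nothing is assumed about the dependence of $L_s$ on $s$. The map $\iota$ does not depend on $s$, so it cannot encode the solution that is sought.

Our main external tool is the following theorem of Cartan, Kobayashi and Nagano \cite{KN}; see also \cite[Theorem 1.1 and Section 3.1]{FH}.

\begin{thm}\label{thm:CKN}
Let $\fl\subseteq\mathfrak{gl}(d,\mathbb C)$ be a Lie algebra acting irreducibly. Let $\hat\fg$ be the Lie algebra of polynomial vector fields whose Jacobians lie in $\fl$ at every point. If $\hat\fg$ contains a non-affine field, then one of the following holds.
\begin{enumerate}
\item[(a)] $\fl$ is $\mathfrak{gl}_d$, $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ or $\mathfrak{sp}_d\oplus\mathbb CI$.
\item[(b)] $\hat\fg=\mathbb C^d\oplus\fl\oplus\fq$ is simple, $I\in\fl$, and $\fq$ is a space of homogeneous quadratic fields which, as an $\fl$-module, is dual to $\mathbb C^d$.
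\end{enumerate}
\end{thm}

\section{Equations with a positive lift}\label{sec:lifts}

\subsection{The matrix Riccati equation}

We begin with the most familiar case,
\begin{equation}\label{eq:ric}
\dot P={\rm Ric}(P):=A^\top P+PA-PGP+C^\top C ,
\end{equation}
where $G=BR^{-1}B^\top=\sum_ib_ib_i^\top$, $R\succ0$ and $C^\top C=\sum_jc_jc_j^\top$.

On $\bigoplus_{k=0}^n\wedge^k\R^n$, let $\Gamma(P)=\bigoplus_k\wedge^kP$. This is the block diagonal matrix of compounds $(1,P,\dots,\det P)$. Let $\hat A$ be the generator of $\Gamma(e^{tA})$, and let $E_v=v\wedge\cdot\,$. On symmetric block diagonal matrices, define the generalized Lyapunov operator
\[
\LL X=\hat A^\top X+X\hat A+\sum_jE_{c_j}XE_{c_j}^\top+\sum_iE_{b_i}^\top XE_{b_i}.
\]
It is cross-positive on the cone $\mathcal C_n$ of positive semi-definite block diagonal matrices.

\begin{thm}\label{thm:ric}
Every solution of \eqref{eq:ric} satisfies
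\begin{equation}\label{eq:riclift}
e^{t\LL}\Gamma(P(0))=e^{\int_0^t\tr(GP)}\,\Gamma(P(t)).
\end{equation}
For $t>0$, $e^{t\LL}$ is strictly positive on $\mathcal C_n$ if and only if $(A,B)$ is controllable and $(A,C)$ is observable. In that case the Perron--Frobenius vector is $\Gamma(P_*)$, with eigenvalue $\tr(GP_*)$, where $P_*\succ0$ is the unique positive semi-definite solution of ${\rm Ric}(P)=0$.
\end{thm}

\begin{pf}
Expanding on decomposable vectors gives $\Gamma(P+\tau vv^\top)=\Gamma(P)+\tau E_v\Gamma(P)E_v^\top$. From $\Gamma(P)E_b=E_{Pb}\Gamma(P)$ and $E_b^\top E_v+E_vE_b^\top=(b^\top v)I$ we get
\[
E_b^\top\Gamma(P)E_b=(b^\top Pb)\Gamma(P)-E_{Pb}\Gamma(P)E_{Pb}^\top .
\]
Together with the multiplicativity of $\Gamma$, these yield
\begin{equation}\label{eq:gen}
\LL\Gamma(P)=\Gamma'(P){\rm Ric}(P)+\tr(GP)\Gamma(P),
\end{equation}
and \eqref{eq:riclift} follows.

Let $\LL_C$ be $\LL$ without the $b_i$ terms, and $\LL_B$ be $\LL$ without the $c_j$ terms. Let $W_o$ and $W_c$ be the Gramians of $(A,C)$ and $(A,BR^{-1/2})$ on $[0,t]$. By \eqref{eq:riclift}, $e^{t\LL_C}\Gamma(0)=\Gamma(W_o)$. The adjoint $\LL^*$ is the operator of the dual system, so $e^{t\LL_B^*}\Gamma(0)=\Gamma(W_c)$. Every $Y\in\mathcal C_n$ satisfies $Y\succeq\tr(\Gamma(0)Y)\Gamma(0)$. Since the omitted terms are positive maps, for $X\in\mathcal C_n$ we obtain
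\[
e^{2t\LL}X\succeq e^{t\LL_C}e^{t\LL_B}X\succeq\tr\big(\Gamma(W_c)X\big)\,\Gamma(W_o).
\]
This proves sufficiency. Conversely, if $e^{t\LL}$ is strictly positive, the solution with $P(0)=0$ satisfies $0\prec P(t)\preceq W_o$. The adjoint is strictly positive too, so $W_c\succ0$.

By Fact \ref{fact:PF}(b), $\Gamma(P(t))$ converges to the Perron--Frobenius vector with leading block $1$. This vector therefore equals $\Gamma(P_*)$ with $P_*\succ0$. The first two blocks of \eqref{eq:gen} show that $\Gamma(P)$ is an eigenvector exactly when ${\rm Ric}(P)=0$, with eigenvalue $\tr(GP)$.
\end{pf}

\begin{remark}
The entries of $\Gamma(P)$ are the classical Pl\"ucker coordinates, and $\LL$ is a generator of quasi-free fermionic type. Andr\'eys \cite{Andreys} connected such generators with Kalman's rank condition, and computed their dominant eigenvalue from a Riccati equation. Theorem \ref{thm:ric} uses that mechanism in the opposite direction. Exponential convergence of \eqref{eq:ric} itself is classical.
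\end{remark}

\subsection{Four families}

We use standard facts on Euclidean Jordan algebras \cite{FK}. Write $\sP(x,y)v=x(yv)+y(xv)-(xy)v$, $\sP(x)=\sP(x,x)$ and $\langle x,y\rangle=\tr(xy)$, and let $\Delta$ be the determinant. In $\mathbb S^n$ one has $\sP(P)G=PGP$. The cones of squares of the simple algebras are the irreducible symmetric cones: the real, complex and quaternionic semi-definite cones, the Lorentz cones, and one exceptional cone.

The following Bellman fields are understood up to linear changes of coordinates.
\begin{enumerate}
\item[(L)] \emph{Linear.} The cone is arbitrary, and $f(p)=Dp$ with $D$ cross-positive.
\item[(R)] \emph{Riccati.} $\K$ is the cone of squares of a simple Euclidean Jordan algebra, and
\[
f(p)=Dp-\sP(p)g
\]
with $D\in\aut(\K)$ and $g\in\K\backslash\{0\}$.
\item[(K)] \emph{Kullback--Leibler.} $\K=\R^r_+$, $p=(x_1,\dots,x_r)$, and
\[
f_i=\sum_{j=0}^rm_{ij}(1-e^{x_i-x_j})+\sum_{j=1}^rc_j(1-e^{-x_j}).
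\]
\item[(M)] \emph{Mixed.} $\K=\R^{r+1}_+$, $p=(x_1,\dots,x_r,y)$, and
\begin{align*}
f_i&=\sum_{j=0}^rm_{ij}(1-e^{x_i-x_j})+y,\\
f_y&=ay-y^2+\sum_{j=1}^rc_j(1-e^{-x_j}).
\end{align*}
\end{enumerate}
In (K) and (M) we have $r\ge1$, $1\le i\le r$, $x_0=0$, $a\in\R$ and $m_{ij},c_j\ge0$. Every node must have a directed path to $0$ along arcs $(i,j)$ with $m_{ij}>0$.

\begin{remark}
One has $m(1-e^\xi)=\min_{u\ge0}\{-u\xi+u\ln(u/m)-u+m\}$. So for $c=0$, type (K) is KL control of a Markov chain with terminal state $0$ \cite{Todorov}. The $c_j$ add controlled births, as in linear-fractional branching processes \cite{JL}. Type (M) closes a feedback loop between such a chain and a scalar linear-quadratic problem.
\end{remark}

\begin{lemma}\label{lem:bounded}
Let $f$ be of type (K), of type (M), or irreducible of type (R). Then $\phi_s(t,\K)$ is bounded for all $s\in\K$ and $t>0$.
\end{lemma}

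\begin{pf}
In type (M), $\dot y\le c+ay-y^2$ for a constant $c$, so $y$ is bounded on $[t/2,t]$ uniformly in the initial state. In types (K) and (M), the variables $z_i=e^{-x_i}$ therefore satisfy $\dot z_i\ge-c'z_i+\sum_jm_{ij}z_j$ on this interval, with $z_0=1$. Induction along paths to $0$ gives a uniform positive lower bound for $z_i(t)$.

In type (R), take first $s=0$ and $p(0)\gg0$. Then $w=p^{-1}$ solves $\dot w=-D^*w+g$, so $w(t)\ge W:=\int_0^te^{-\tau D^*}g\,d\tau$. Consider the face
\[
\K\cap W^\perp=\{x\in\K:\langle e^{\tau D}x,g\rangle=0\ \ \forall\tau\in\R\}.
\]
It differs from $\K$, and $D$ preserves its span. For $x$ in this face, $\sP(x)g\in\K$ has trace $\langle x^2,g\rangle=0$, so $\sP(p,x)g=0$ for all $p$ by \eqref{eq:null}. By irreducibility the face is $\{0\}$. Hence $W\gg0$ and $p(t)\le W^{-1}$, which extends to $p(0)\in\K$ by continuity.

For general $s$, choose $\epsilon>0$ such that $\phi_{-\epsilon s}(t,0)$ exists, and put $\lambda=\epsilon/(1+\epsilon)$. The comparison principle gives $\lambda\phi_s(t,p)+(1-\lambda)\phi_{-\epsilon s}(t,0)\le\phi_0(t,\lambda p)\le W^{-1}$.
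\end{pf}

These fields are stabilizable, because $\phi_s(t,0)$ increases to an equilibrium. Types (K) and (M) are irreducible if, for instance, all $m_{ij}$ and $c_j$ are positive.

\begin{proposition}\label{prop:lifts}
Type (L) has a positive lift. Every field in Lemma \ref{lem:bounded} has a strictly positive lift.
\end{proposition}

\begin{pf}
For (L), take $\iota(p)=(1,p)$ and $\mathcal C=\R_+\times\K$. For the other types we give a function $\nu$ and a finite-dimensional space $\M$ of functions, which contains $1$, separates points, and is invariant under $T_sF=F'(f+s)+\nu F$.

For (K), take $\M={\rm span}(1,z_1,\dots,z_r)$ and $\nu=\sum_jc_j(1-z_j)$. For (M), add $y$ to $\M$ and take $\nu=y$. In both cases $T_s1=\nu$ and $T_sz_i=-s_iz_i+\sum_jm_{ij}(z_j-z_i)$. In (M) also $T_sy=s_y+ay+\sum_jc_j(1-z_j)$.

For (R), let $\M$ be the span of the translates $\Delta_a=\Delta(\cdot-a)$, and let $\nu(p)=\langle p,g\rangle$. This space is closed under differentiation, so it contains $1$. It separates points, since $\Delta$ has no nonzero period. There is a linear form $\theta$ on $\aut(\K)$ with $\Delta'(x)Dx=\theta(D)\Delta(x)$. The map $x\mapsto\sP(x,y)g$ lies in $\aut(\K)$, and $\theta$ takes the value $\langle y,g\rangle$ on it. Since $f(p)-f(a)=D(p-a)-\sP(p-a,p+a)g$, we get
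\[
T_s\Delta_a=\Delta_a'\,(f(a)+s)+\big(\theta(D)-\langle a,g\rangle\big)\Delta_a\in\M .
\]

Now let $\Z=\M^*$, let $\iota(p)$ be evaluation at $p$, and put $L_s=T_s^*$. Then $L_s\iota=\iota'(f+s)+\nu\iota$, so $e^{tL_s}\iota(p)$ is a positive multiple of $\iota(\phi_s(t,p))$. Let $\mathcal C$ be the closed conic hull of $\iota(\K)$. It has interior, by analyticity. It is pointed, because $\M$ is spanned by functions that are nonnegative on $\K$; in type (R) these are the $\Delta_{-a}$, $a\in\K$.

Suppose that $F\in\M$ is nonnegative on $\K$ and vanishes at an interior point. We claim that $F=0$. In (K) and (M), $F$ is affine in the coordinates $z$ or $(z,y)$. In (R), $F$ is affine along every primitive idempotent, so interior zeros propagate in these directions, which span $\V$. Thus $F$ vanishes on an open set, and the claim follows. It means that $\iota(\Int\K)\subseteq\Int\mathcal C$.

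For $s\gg0$, $t>0$ and $p\in\K$ we have $\phi_s(t,p)\ge\phi_s(t,0)\gg0$. By Lemma \ref{lem:bounded}, $\phi_s(t,\K)$ lies in a compact subset of $\Int\K$. So the invertible map $e^{tL_s}$ sends $\mathcal C$ into the conic hull of a compact subset of $\Int\mathcal C$, and is strictly positive.
\end{pf}

\section{Classification}\label{sec:class}

The goal of this section is to show that the list is complete.

\begin{thm}\label{thm:main}
Let $f:\V\to\V$ be an irreducible and stabilizable Bellman field for an arbitrary cone $\K$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ has a lift.
\item[(ii)] $f$ is smooth and, together with the constant fields, generates a finite-dimensional Lie algebra.
\item[(iii)] $(\K,f)$ is of type (L), (R), (K) or (M).
\item[(iv)] $f$ has a positive lift, which is strictly positive if $f$ is nonlinear.
\end{enumerate}
\end{thm}

The main step is (ii)$\Rightarrow$(iii). We first treat equations without invariant subspaces, where Theorem \ref{thm:CKN} leaves a quadratic case and a projective case. We then show that an irreducible, stabilizable and nonlinear field satisfying (ii) has no invariant subspace.

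\subsection{The Lie algebra of a Bellman equation}

\begin{lemma}\label{lem:lie}
Every locally Lipschitz field with a lift is analytic and satisfies (ii).
\end{lemma}

\begin{pf}
Let $[\iota]:\V\to\mathbb P(\Z)$ be the induced injection. It intertwines the flows in both time directions. Uniformly on compact sets,
\[
\phi_s(\tau,\phi_{s'}(-\tau,p))=p+\tau(s-s')+O(\tau^2).
\]
Iterate this $k$ times with $\tau=t/k$ and let $k\to\infty$. The Lie product formula gives $[\iota](p+t(s-s'))=e^{t(L_s-L_{s'})}[\iota](p)$. The differences $s-s'$ span $\V$, so $[\iota]$ is analytic and has constant rank. Being injective, it is an immersion. The fields on $\V$ that are $[\iota]$-related to projective vector fields are therefore analytic and form a finite-dimensional Lie algebra. It contains all $f+s$ with $s\gg0$.
\end{pf}

Let $\fg$ be any finite-dimensional Lie algebra of smooth fields on $\V$ that contains the constants. Since $[v,Y]=Y'v$, it is invariant under differentiation and under translation. Hence every $Y\in\fg$ is a sum of terms $e^{\mu(p)}Y_\mu(p)$, with $Y_\mu$ polynomial and $\mu$ in a fixed finite set of complex linear forms, the \emph{exponents}. The polynomial part $Y^\circ$, the term with $\mu=0$, also lies in $\fg$. If $\gamma$ is the time-$t$ map of $X\in\fg$, then
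\begin{equation}\label{eq:pull}
\gamma'(p)^{-1}Y(\gamma(p))=(e^{t\,{\rm ad}X}Y)(p),\qquad Y\in\fg .
\end{equation}

\begin{lemma}\label{lem:linear}
A Bellman field $f\in\fg$ is linear in each of the following cases:
\begin{enumerate}
\item[(a)] for some $u\gg0$, $f(\tau u)/\tau$ has a limit $w\ll0$ as $\tau\to\infty$;
\item[(b)] $f$ is stabilizable and $\tr f'$ is constant.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Let $x\in\K$ and $\ell\in\K^*$ be such that $c=\lim_{\tau\to\infty}\ell(f(\tau x))/\tau$ is finite. Put $F(p)=\ell(f'(p)x)-c$. By concavity, $F(p+\tau x)\to0$ for every $p$. The translates of $F$ span a finite-dimensional space, so the same holds for the polynomial part of $F$, which must then vanish. Thus
\[
\ell\big((f^\circ)'(p)x\big)=c\quad\text{for all }p .
\]
This applies with $c\ge0$ whenever $\ell(x)=0$, and with $c=\ell(w)$ when $x=u$. Hence $(f^\circ)'(p)$ is cross-positive and maps $u$ to $w$. Moreover $N_h=(f^\circ)''(p)[h,\cdot]$ lies in $\aut(\K)$ and annihilates $u$.

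The automorphisms of $\K$ that fix $u$ preserve the convex body $\{x:-u\le x\le u\}$, so they preserve an inner product. The form $\langle N_hk,k'\rangle$ is then symmetric in $(h,k)$ and skew in $(k,k')$, hence zero. So $f^\circ$ is affine, and its linear part $D$ is stable by Fact \ref{fact:PF}. Since the field $Dp$ is in $\fg$, \eqref{eq:pull} shows that the finite set of exponents is invariant under $\mu\mapsto\mu e^{tD}$. Thus $\mu D=0$, all exponents vanish, and $f=f^\circ$.

(b) Fix $t\ge0$ and let $\gamma=\phi_0(t,\cdot)$. Concavity gives $0\le\gamma'(\tau\be)\be\le\gamma(\be)$ for $\tau\ge1$, so $\gamma'(\tau\be)$ is bounded by \eqref{eq:norm}. Its determinant does not depend on $\tau$, so its inverse is bounded too. By \eqref{eq:pull}, all fields $e^{t\,{\rm ad}f}v$, $t\ge0$, lie in the subspace of $\fg$ consisting of fields bounded on $\{\tau\be:\tau\ge1\}$. So does their derivative $[f,v]=-f'v$ at $t=0$. Therefore $f(\tau\be)/\tau$ is bounded. It decreases from $f(\be)\ll0$, and (a) applies.
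\end{pf}

The last step of the proof will require families of fields. A \emph{propagator} of a set $\W$ of Bellman fields is a finite composition of time-$t$ maps of fields $f+s$, with $f\in\W$, $s\in\K$ and $t\ge0$. It is an order-preserving concave map of $\K$ into itself.

\begin{proposition}\label{prop:core}
Let $\W$ be a set of smooth Bellman fields, closed under sums and positive multiples. Assume that $\W$ and the constants generate a finite-dimensional Lie algebra $\fg$, that some member is both stabilizable and nonlinear, and that the members have no common invariant subspace other than $\{0\}$ and $\V$. Then some propagator of $\W$ is bounded on $\K$. If $\W$ consists of the positive multiples of one field $f$, then $f$ is of type (R), (K) or (M).
\end{proposition}

To begin the proof, put $\fl=\{Y'(0):Y\in\fg\}$. Since constants can be subtracted, $\fl$ is a Lie algebra. By translation invariance it contains every $Y'(p)$, so it acts irreducibly.

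Its complexification is irreducible as well. Otherwise $\fl$ commutes with some $J$ with $J^2=-I$. Then $f''[Jh,Jh]=-f''[h,h]$, and concavity makes every member of $\W$ linear.

So Theorem \ref{thm:CKN} applies. In the cases $\mathfrak{sl}_d$ and $\mathfrak{sp}_d$, all members have $\tr f'=0$. In the case $\mathfrak{sp}_d\oplus\mathbb CI$ with $d\ge4$, the Lie derivative of the symplectic form $\omega$ along $f$ is $\lambda\omega$. It is closed, so $d\lambda\wedge\omega=0$, and $\lambda$ and $\tr f'$ are constant. Lemma \ref{lem:linear}(b) excludes these cases. There remain case (b) of Theorem \ref{thm:CKN} and the case $\fl=\mathfrak{gl}(\V)$, which we treat in turn.

\subsection{The quadratic case}\label{sec:quad}

Here $\fg\subseteq\hat\fg=\V\oplus\fl\oplus\fq$, where we now take real fields.

\textbf{Step 1: $\fg=\hat\fg$.}
Since $I\in\fl$, we have ${\rm id}+q_0\in\fg$ for some $q_0\in\fq$. Bracketing with $v\in\V$ shows that $[v,q_0]\in\fg$, and then that $[[v,q_0],q_0]\in\fg\cap\fq$. If all these fields vanish, then $({\rm ad}\,q_0)^2=0$ on $\hat\fg$, so $q_0=0$ by the Jacobson--Morozov theorem. In that case ${\rm id}\in\fg$, and $\fg$ contains the quadratic part of a nonlinear member of $\W$. Either way $\fg\cap\fq$ is a nonzero $\fl$-submodule of $\fq$. So it equals $\fq$, and $\fg=\hat\fg$.

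\textbf{Step 2: a bounded propagator.}
The subalgebra $\fl\oplus\fq$ is parabolic. The corresponding flag manifold is compact and contains $\V$ as an open dense cell, and $\fg$ extends to it as a transitive algebra of vector fields \cite[Ch.~VII]{Knapp}. Let $\zeta$ be the limit in this manifold of a sequence $\tau_k\be$ with $\tau_k\to\infty$.

For a bracket-generating family of fields, the set reachable from any point in forward time has interior \cite{Krener}. The fields $f+s$ generate $\fg$, so some propagator $\gamma$ maps $\zeta$ into $\V$. Then $\gamma(\tau_k\be)$ converges in $\V$, and $\gamma$ is bounded on $\K$ by monotonicity.

\textbf{Step 3: the Jordan algebra.}
By \eqref{eq:pull}, the field $p\mapsto\gamma'(p)^{-1}v$ lies in $\fg$ for every $v$. So $\gamma'(p)^{-1}$ is a matrix polynomial of degree at most two. Let $\sQ(p)$ be its quadratic part.

Fix $x\gg0$. Since $\gamma$ is bounded and monotone, \eqref{eq:norm} shows that $\|\gamma'(\tau x)\|$ is integrable over $\tau\ge1$. The entries are rational in $\tau$, hence $O(\tau^{-2})$. The inverse of the bounded matrix $\tau^2\gamma'(\tau x)$ tends to $\sQ(x)$. Thus $\sQ(x)$ is invertible for all $x\gg0$.

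Put $\sP(x)=\sQ(x)\sQ(\be)^{-1}$. The fields $\sP(\cdot)v$ lie in $\fq$, and they exhaust it because $\dim\fq=d$. They commute, because $\fg$ contains no cubic field. By Lemma \ref{lem:jordan}, $uv=\sP(\be,u)v$ is a Jordan product with unit $\be$ and quadratic representation $\sP$.

Differentiating the inverse of $\gamma'$ gives
\[
\lim_{\tau\to\infty}\tau^3\gamma''(\tau\be)[h,h]=-2\,\sQ(\be)^{-1}h^2 .
\]
By concavity, $\sQ(\be)^{-1}h^2\in\K$ for all $h$. If $\sum_ih_i^2=0$, then each $h_i^2=0$, and $h_i=h_i\be=0$ by \eqref{eq:null}. So the algebra is formally real, that is, Euclidean \cite{FK}. Its open symmetric cone $\Omega$ is the connected component of $\be$ in $\{x:\det\sP(x)\ne0\}$. Hence $\K\subseteq\overline\Omega$.

\textbf{Step 4: the cone and the field.}
For $D\in\fl$, the inclusion $[D,\fq]\subseteq\fq$ provides a linear map $\tilde D$ with
\[
2\sP(x,Dx)=D\sP(x)+\sP(x)\tilde D .
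\]
So $\sP(e^{tD}x)=e^{tD}\sP(x)e^{t\tilde D}$, and $D\in\aut(\overline\Omega)$. Taking for $x$ the unit of an ideal shows that $D$ preserves that ideal. Since $\fl$ is irreducible, the Jordan algebra is simple.

A nonlinear $f\in\W$ has the form $Dp-\sP(p)g$ with $D\in\fl$ and $g\ne0$. Concavity gives $\sP(h)g\in\K$ for all $h$, and in particular $g\in\K$. For a primitive idempotent $c$ we get $\sP(c)g=\langle c,g\rangle c\in\K$. These idempotents form a connected analytic manifold that spans $\V$ \cite[Ch.~IV]{FK}, so $\langle c,g\rangle>0$ on a dense subset of it. Hence $\K$ contains all primitive idempotents, $\K=\overline\Omega$, and $f$ is of type (R).

\subsection{The projective case}

Now let $\fl=\mathfrak{gl}(\V)$.

\textbf{Step 1: a commutative algebra.}
This step adapts the correspondence of \cite{KL,HT}. By Lemma \ref{lem:proj}, $\fg$ is locally an algebra of projective vector fields on $\mathbb P^d$. Let $\A$ be the space of $(d+1)\times(d+1)$ matrices that induce the constant fields of $\V$. It has dimension $d+1$ and contains $I$. Its commutators are scalar and traceless, hence zero. If $[z]$ corresponds to $p=0$, then $\A z=\R^{d+1}$.

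A commutative matrix algebra with a cyclic vector has dimension $d+1$, so $\A$ is itself an algebra. Identify $\R^{d+1}$ with $\A$, $z$ with $1$, and $\V$ with $\A/\R1$. The point $p$ corresponds to $[e^p]$. So each $f\in\W$ has the form
\[
f(p)=e^{-p}M(e^p)\mod\R1
\]
for a linear map $M$ on $\A$. This holds near $0$, and everywhere by analyticity.

Write $\A=\A_0\times\dots\times\A_r$ as a product of local algebras, with units $1_i$ and maximal ideals $\fm_i$. A factor with residue field $\mathbb C$ would provide $\omega\notin\R1$ with $e^\omega=1$. Every $f\in\W$ would be periodic and concave along $\omega$, so $f'\omega=0$. This contradicts stabilizability. Thus $\A_i=\R1_i\oplus\fm_i$, and we write $p=\sum_i(\chi_i1_i+n_i)$ with $n_i\in\fm_i$. In terms of the blocks $M_{ij}:\A_j\to\A_i$,
\[
f=\sum_{i,j}f_{ij},\qquad f_{ij}(p)=e^{\chi_j-\chi_i}e^{-n_i}M_{ij}(e^{n_j}).
\]
We regard $\fm_i$, and also $\A_i$ when $r\ge1$, as subspaces of $\V$.

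\textbf{Step 2: off-diagonal terms.}
For $i\ne j$ we have $f_{ij}(p)=\lim_{\tau\to\infty}e^{-2\tau}f(p+\tau1_j-\tau1_i)$. So $f_{ij}$ is concave and quasi-monotone, and $f_{ij}=f_{ij}''[1_j,1_j]\le0$. The factors $e^{-n_i}$ and $e^{n_j}$ range over the affine spaces $1_i+\fm_i$ and $1_j+\fm_j$, while $\K$ contains no line. Therefore
\begin{equation}\label{eq:off}
f_{ij}=-e^{\chi_j-\chi_i}w_{ij},\quad w_{ij}\in\K\cap\A_i,\quad\fm_iw_{ij}=0 .
\end{equation}

\textbf{Step 3: diagonal terms.}
The map $f_{ii}:\fm_i\to\A_i$ is polynomial. Suppose that $\fm_i\neq0$ and that $\deg f_{ii}\le1$ for all $f\in\W$. By \eqref{eq:off} and Lemma \ref{lem:symbol}, $\fm_i$ is then a common invariant subspace. So $\fm_i=\V$ and all members are linear, a contradiction. By adding small generic multiples of other members to a stabilizable one, we may therefore fix a stabilizable $f\in\W$ with $\deg f_{ii}\ge2$ whenever $\fm_i\ne0$. If $\W$ is a ray, every member qualifies.

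Fix such an $i$. Let $k$ be the degree of $f_{ii}$, and $S$ its constant $k$-th derivative. Choose $n\in\fm_i$ with $S(n,\dots,n)\ne0$, and put $q=S(\cdot,\cdot,n,\dots,n)$. By Lemma \ref{lem:symbol}, $q$ takes values in $\fm_i$ and is a derivation in each argument.

Letting $\tau\to\pm\infty$ in $f''(\tau n)$ shows that $k$ is even and that $q(h,h)\le0$ on $\fm_i$. Doing the same in $f'(\tau n)$ shows that the nonzero map $N:p\mapsto q(n,n_i)$ lies in $\aut(\K)$. We have $N^2\ne0$, since otherwise $\K$ would contain a line $x+\R Nx$.

Let $a\in\fm_i$ and $j\ge1$. If $a^{2j}q(a,a)=0$, then $q(a^{j+1},a^{j+1})=0$, so $a^jq(a,\cdot)=0$ by \eqref{eq:null}. Start from a large power of two and halve $j$ repeatedly. This gives $aq(a,b)=0$ for all $a,b\in\fm_i$. So $aq(b,c)$ is skew in $(a,b)$ and symmetric in $(b,c)$, hence zero. Thus $q$ takes values in the ideal $\mathfrak s=\{\sigma\in\fm_i:\fm_i\sigma=0\}$.

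Since $N^2\ne0$, \eqref{eq:null} gives $\sigma\in\mathfrak s$ with $q(\sigma,\sigma)\ne0$. From $e^{a+\tau\sigma}=e^a+\tau\sigma$ we find that $f_{ii}''[\sigma,\sigma]=-2\sigma M_{ii}(\sigma)$ is constant. Hence $k=2$, and $M_{ii}(\sigma)$ is a unit of $\A_i$. For $h\in\fm_i$,
\[
q(\sigma,h)=-\sigma M_{ii}(h)-hM_{ii}(\sigma)\in\mathfrak s ,
\]
which forces $h\in\mathfrak s$. So $\fm_i^2=0$ and $q(h,h)=-2\chi_i(M_{ii}h)h$. This puts a half-space of $\fm_i$ inside $\K$, whence $\dim\fm_i=1$.

Call such a block \emph{double}. Choose $\sigma_i\in\fm_i$ with $\chi_i(M_{ii}\sigma_i)=1$, and write $n_i=y_i\sigma_i$. Then $\sigma_i\in\K$ and
\begin{equation}\label{eq:diag}
f_{ii}={\rm const}+y_i1_i+(a_iy_i-y_i^2)\sigma_i .
\end{equation}
The projection $\Pi_ip=y_i\sigma_i$ is a multiple of $N$. Letting $t\to\pm\infty$ in $e^{t\Pi_i}$ shows that $\Pi_i$ and $I-\Pi_i$ are positive. Since $(I-\Pi_i)e^{tf'(0)}\sigma_i=t1_i+o(t)$, we also have $1_i\in\K$. If $r=0$, then $f$ is a scalar field of type (R). Assume from now on that $r\ge1$.

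\textbf{Step 4: the graph.}
By Step 2, the map $J_{ij}p=(\chi_i-\chi_j)w_{ij}$ is cross-positive, and $J_{ij}^2=\chi_i(w_{ij})J_{ij}$. If $\chi_i(w_{ij})\ge0$, then $e^{tJ_{ij}}=I+\kappa(t)J_{ij}$ with $\kappa(t)\to\infty$, so $J_{ij}$ is positive. Otherwise call $(i,j)$ an \emph{arc}. Then block $i$ is not double, $w_{ij}=-m_{ij}1_i$ with $m_{ij}>0$, and $-1_i\in\K$. For an arc, the positive map $\lim_{t\to\infty}e^{tJ_{ij}}$ overwrites $\chi_i$ by $\chi_j$.

The vectors $1_i$ are nonzero and sum to zero in $\V$, so the $-1_i$ cannot all lie in $\K$. Hence some block, which we label $0$, has no outgoing arc.

By \eqref{eq:off} and \eqref{eq:diag}, $f'(\be)$ is the sum of a positive map and the cross-positive map
\[
J=\sum_{{\rm arcs}}\kappa_{ij}J_{ij}+\sum_{i\ {\rm double}}\lambda_i\Pi_i,\qquad\kappa_{ij}>0,\ \lambda_i\in\R .
\]
So $J\be\le f'(\be)\be\ll0$, and $J$ is invertible. Let $\eta_i$ be the probability that the Markov chain with rates $\kappa_{ij}m_{ij}$ reaches $0$ from $i$. Then $J\sum_i\eta_i1_i=0$, so all $\eta_i$ equal $\eta_0=1$. Thus every block has a path to $0$. In particular, for $i\ge1$ block $i$ is not double and $-1_i\in\K$.

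\textbf{Step 5: the cone.}
Use the coordinates $x_i=\chi_0-\chi_i$, together with $y=y_0$ if block $0$ is double. Their unit vectors are $-1_i$ and $\sigma_0$, so $\K$ contains the orthant.

Conversely, let $p\in\K$. If block $0$ is double, positivity of $\Pi_0$ gives $y\ge0$, and applying $I-\Pi_0$ lets us assume $y=0$. Fix $j\ge1$ and a spanning tree of arcs directed towards $0$. In order of increasing distance from $0$, overwrite each $x_i$, $i\notin\{0,j\}$, by the coordinate of its parent. The result lies in $\K$ and equals $x_j$ times the indicator vector of the subtree at $j$. So $x_j\ge0$, and $\K$ is the orthant.

Now \eqref{eq:off}, \eqref{eq:diag} and $f(0)=0$ show that $f$ is of type (M) if block $0$ is double, and of type (K) otherwise. In these cases, and when $r=0$, Lemma \ref{lem:bounded} gives a bounded propagator. This completes the proof of Proposition \ref{prop:core}.

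\subsection{Absence of invariant subspaces}

\begin{lemma}\label{lem:prim}
An irreducible, stabilizable and nonlinear Bellman field that satisfies (ii) has no invariant subspace other than $\{0\}$ and $\V$.
\end{lemma}

\begin{pf}
If $U$ is invariant, the face $\{x:0\le x\le u\text{ for some }u\in U\}$ is preserved by every $e^{tf'(p)}$, $t\ge0$, so its span is invariant. Irreducibility is therefore equivalent to the following property: every invariant subspace that meets $\K\backslash\{0\}$ meets $\Int\K$.

We use induction on $d$, the case $d=1$ being trivial. Let $U$ be a minimal nonzero invariant subspace. We must show that $U=\V$.

Suppose first that $U\cap\K=\{0\}$. For $u\in U$ we have $f''(p)[u,u]\in U\cap(-\K)=\{0\}$. By \eqref{eq:null}, $f'(p)|_U$ is a constant map $N$. The projection $\pi:\V\to\V/U$ satisfies $\|x\|\le c\|\pi x\|$ on $\K$, so $\pi\K$ is a cone. The field induced on $\V/U$ is a stabilizable Bellman field that satisfies (ii). It is irreducible by the property above, and nonlinear because $f''[h,h]\in-\K$.

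By induction and Proposition \ref{prop:core}, the positive multiples of this field have a bounded propagator. Choosing preimages of its costs in $\K$ gives a propagator $\gamma$ on $\V$ such that $\pi\gamma$, and hence $\gamma$, is bounded on $\K$. But $\gamma(p+u)=\gamma(p)+e^{TN}u$ for a fixed $T$ whenever $p,p+u\in\K$, and $u\in U$ can be arbitrarily large. This is a contradiction.

So $U$ meets $\Int\K$, and $\K\cap U$ is a cone in $U$. The fields $f_a=f(a+\cdot)-f(a)$, $a\in\V$, are Bellman fields in $\fg$ and are tangent to $U$. Their restrictions to $U$ are Bellman fields for $\K\cap U$. By minimality, they have no common invariant subspace other than $\{0\}$ and $U$.

Suppose that all these restrictions are linear. By \eqref{eq:null}, $f'(p)|_U$ is then constant, and it has a real eigenvector by Fact \ref{fact:PF}. Hence $U=\R u$ with $u\gg0$, and $f(\tau u)=\lambda\tau u$. Here $\lambda<0$, because $f'(\be)$ is stable. By Lemma \ref{lem:linear}(a), $f$ is linear, a contradiction.

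So some restriction is nonlinear. The restriction of $f_{\be}$ is stabilizable, because $f_{\be}(u)\le f'(\be)u$ and $f'(\be)|_U$ is stable. A suitable positive combination of the two is both stabilizable and nonlinear. Apply Proposition \ref{prop:core} on $U$ to the positive combinations of the $f_a$. It gives a propagator $\gamma$ that is bounded on $\K\cap U$. The same composition of flows is defined on $\K$, and it is bounded there by monotonicity.

Take $p,p'\in\K$ and $u\in U$ with $u\gg0$. As $\tau\to\infty$, $\gamma(p+\tau u)$ and $\gamma(p'+\tau u)$ increase to limits. The limits agree, since each ray eventually dominates any point of the other. The flows descend to $\V/U$, so $\gamma(p_1)-\gamma(p_2)\in U$ if and only if $p_1-p_2\in U$. Hence $\gamma(p)-\gamma(p')\in U$, and then $p-p'\in U$. Since $\K-\K=\V$, we conclude that $U=\V$.
\end{pf}

\textbf{Proof of Theorem \ref{thm:main}:}
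Lemma \ref{lem:lie} gives (i)$\Rightarrow$(ii). Assume (ii). A linear $f$ is of type (L). A nonlinear $f$ is of type (R), (K) or (M), by Lemma \ref{lem:prim} and Proposition \ref{prop:core}. Proposition \ref{prop:lifts} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is immediate.

\begin{remark}
Neither assumption can be dropped. The product of two equations from the list is lifted by a tensor product, but it is reducible and in general not in the list. On any cone, $f(p)=(1-e^{-\ell(p)})v$ with $v\gg0$ and $\ell\in\Int\K^*$ is an irreducible Bellman field. It is lifted by $1$, $e^{\ell(p)}$ and $p$ modulo $v$, but it is not stabilizable.
\end{remark}

\subsection{Consequences for Riccati equations}

On $\mathbb S^n$ with the semi-definite cone, consider the Bellman field
\begin{equation}\label{eq:stoch}
f(P)=A^\top P+PA+\sum_iA_i^\top PA_i-PGP .
\end{equation}
It is irreducible if $(A,B)$ is controllable. To see this, suppose that the matrices with range in a subspace $Y\ne\R^n$ form an invariant subspace, and apply $f'(P)$ to $vv^\top$ with $v\in Y$. The dependence on $P$ forces $Gv=0$. Testing with vectors in $Y^\perp$ then gives $A_i^\top v\in Y$ and $A^\top v\in Y$. So $Y=\{0\}$ by controllability.

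\begin{corollary}\label{cor:catalan}
Let $(A,B)$ be controllable and all $A_i=0$. The least dimension of a lift of \eqref{eq:stoch} is $\frac1{n+2}\binom{2n+2}{n+1}$. It is attained by a strictly positive lift.
\end{corollary}

\begin{pf}
The field is stabilizable, and $\fg$ lies in the algebra of all Riccati fields, which is isomorphic to $\mathfrak{sp}(2n,\R)$. Equality is clear for $n=1$. For $n\ge2$ we have $\fl\ne\mathfrak{gl}(\V)$. By Lemma \ref{lem:prim} and Section \ref{sec:quad}, $\fg$ then contains all fields $PG'P$, $G'\in\mathbb S^n$. Together with the constants, these generate all Riccati fields.

Given a lift, we may assume that $\iota(\V)$ spans $\Z$. By the proof of Lemma \ref{lem:lie}, the Lie algebra generated by $I$ and the $L_s$ maps onto $\fg$. An element of the kernel has every $\iota(p)$ as an eigenvector, so it is scalar by connectedness. Taking traceless parts makes $\Z$ a representation of $\mathfrak{sp}(2n,\R)$.

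The vector $\iota(0)$ generates $\Z$. It is an eigenvector of the subalgebra of fields that vanish at $0$, which is the stabilizer of a Lagrangian subspace. So $\Z$ is irreducible with highest weight $k\omega_n$, $k\ge1$. By Weyl's formula, its dimension is least for $k=1$, where it equals $\binom{2n}{n}-\binom{2n}{n-2}$. This is the stated number.

The representation with $k=1$ is spanned by the Pl\"ucker vectors of Lagrangian subspaces, so it is the span of $\Gamma(\mathbb S^n)$. By Theorem \ref{thm:ric}, the restriction of $\LL$ to this span gives a strictly positive lift.
\end{pf}

The least dimensions are thus $2,5,14,42,\dots$, even for a single input.

\begin{corollary}\label{cor:no}
(a) Let $(A,B)$ be controllable and let \eqref{eq:stoch} be stabilizable. Then \eqref{eq:stoch} has a lift if and only if every $A_i$ is a multiple of $I$.

(b) If $f$ is irreducible of type (K) and $\delta>0$, the discounted field $f(p)-\delta p$ has no lift.

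(c) The field $A^\top p-E^\top(|r+B^\top p|-|r|)$ of positive systems with linear cost has no lift unless it is linear.
\end{corollary}

\begin{pf}
(a) The field is polynomial and nonlinear, so a lift forces type (R). Then $f'(0)\in\aut(\K)$. Testing $f'(0)(vv^\top)$ with $w\perp v$ gives $\sum_i(w^\top A_i^\top v)^2=0$, so every $A_i$ is scalar. Conversely, scalar $A_i$ can be absorbed into $A$.

(b) The field is irreducible and stabilizable. It contains exponential and linear terms but no quadratic term, so it is of none of the four types.

(c) A piecewise affine field is analytic only if it is affine, so Lemma \ref{lem:lie} applies.
\end{pf}

\section{Conclusion}

Among irreducible and stabilizable Bellman equations in continuous time, with a field defined on the whole space, exactly four families admit a linearization whose variables do not depend on the running cost. All four are linear positive systems in suitable variables. The ordinary Riccati equation is among them, at the price of an exponentially large dimension. The equations excluded in Corollary \ref{cor:no} have no such linearization, which explains the role of nonlinear Perron--Frobenius theory in \cite{WL}. The classification in discrete time, for reducible equations, and for fields defined only on the cone remains open.

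\section*{Appendix}

The first lemma is in the spirit of Koecher's construction \cite{Koecher}, and the second goes back to Lie. The third is the standard calculus of symbols of differential operators. Proofs are included for completeness.

\begin{lemma}\label{lem:jordan}
Let $\sP:\V\to{\rm End}\,\V$ be homogeneous quadratic, with polarization $\sP(x,y)$ and $\sP(\be)=I$. If the fields $\sP(\cdot)v$ commute, then $uv=\sP(\be,u)v$ is a Jordan product with unit $\be$ and quadratic representation $\sP$.
\end{lemma}

\begin{pf}
Write $\{x,v,y\}=\sP(x,y)v$. Commutation says that $\{x,v,\{x,u,x\}\}$ is symmetric in $(u,v)$. Put $x=\be+h$ and expand in $h$. Order zero gives $uv=vu$. Orders one to three show that the following are symmetric in $(u,v)$:
\begin{gather*}
\{h,v,u\}+2v(uh),\qquad v\{h,u,h\}+2\{h,v,uh\},\\
\{h,v,\{h,u,h\}\}.
\end{gather*}
Let $\Lambda_k$ be multiplication by $h^k$, where $h^3=hh^2$. The first expression with $v=\be$ gives $\{h,\be,u\}=hu$. The second with $u=\be$ gives $\sP(h)=2\Lambda_1^2-\Lambda_2$, and with $u=h$ it gives $\Lambda_3=3\Lambda_1\Lambda_2-2\Lambda_1^3$. The third with $u=\be$ gives $\Lambda_3=2\Lambda_1\Lambda_2+\Lambda_2\Lambda_1-2\Lambda_1^3$. Hence $\Lambda_1\Lambda_2=\Lambda_2\Lambda_1$, which is the Jordan identity.
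\end{pf}

\begin{lemma}\label{lem:proj}
If $\fl=\mathfrak{gl}(\V)$, then $\fg$ consists of projective vector fields in suitable analytic coordinates near $0$.
\end{lemma}

\begin{pf}
Some field in $\fg$ vanishes at $0$ and has Jacobian $I$ there. By Poincar\'e's linearization theorem, it equals $\mathcal E=\sum_iz_i\partial_i$ in suitable coordinates. So $\fg$ is spanned by homogeneous polynomial fields in $z$, and it contains all fields of degree $0$ and $1$.

For $d=1$, the identity $[z^{m-1}\partial,z^m\partial]=z^{2m-2}\partial$ bounds the top degree by $2$. For $d\ge2$, the fields of degree $m\ge2$ form a sum of two non-isomorphic irreducible $\mathfrak{gl}_d$-modules: the polynomial multiples of $\mathcal E$, and the divergence-free fields. If $\fg$ contained the second module in degree $m$, the nonzero bracket $[z_1^m\partial_2,z_2^m\partial_1]$ would give it in degree $2m-1$, and so on without end. The first module cannot occur for $m\ge3$, because $[\partial_2,z_1^{m-1}\mathcal E]=z_1^{m-1}\partial_2$ is divergence-free. What remains is spanned by affine fields and the $z_i\mathcal E$, which are projective.
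\end{pf}

\begin{lemma}\label{lem:symbol}
Let $\A=\R1\oplus\fm$ be a finite-dimensional commutative local algebra, and $M$ a linear map on $\A$. Let the polynomial $Y(n)=e^{-n}M(e^n)$ on $\fm$ have degree $k\ge1$. Then its $k$-th derivative $S$ is a derivation in each argument and takes values in $\fm$.
\end{lemma}

\begin{pf}
Identify elements of $\A$ with multiplication operators, and put $C(a_1,\dots,a_j)=[\cdots[M,a_1],\dots,a_j]$. The $j$-th derivative of $Y$ at $0$ is $C(a_1,\dots,a_j)1$. For $b\in\fm$,
\[
C(a_1,\dots,a_k)b=b\,S(a_1,\dots,a_k)+C(a_1,\dots,a_k,b)1 ,
\]
and the last term is zero. So $C(a_1,\dots,a_k)$ is multiplication by $S(a_1,\dots,a_k)$. The Leibniz rule now follows from $[X,ab]=[X,a]b+a[X,b]$. Finally, if $a^j=0\ne a^{j-1}$, then $ja^{j-1}S(a,\dots)=0$, so $S(a,\dots)$ is not a unit.
\end{pf}

\begin{thebibliography}{99}

\bibitem{Andreys} S. Andr\'eys. Energy exchange and entropy for quasi-free fermionic semigroups. arXiv:1910.01503, 2019. See also arXiv:1903.08223.

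\bibitem{BNS} A. Berman, M. Neumann and R. J. Stern. \emph{Nonnegative Matrices in Dynamic Systems}. Wiley, 1989.

\bibitem{Bushell} P. J. Bushell. Hilbert's metric and positive contraction mappings in a Banach space. \emph{Arch. Rational Mech. Anal.}, 52, 1973.

\bibitem{DT} K. Dvijotham and E. Todorov. A unifying framework for linearly solvable control. arXiv:1202.3715, 2012.

\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{FH} B. Fu and J.-M. Hwang. Classification of non-degenerate projective varieties with non-zero prolongation and application to target rigidity. \emph{Invent. Math.}, 189, 2012. arXiv:1011.4751.

\bibitem{GT} M. Grasselli and C. Tebaldi. Solvable affine term structure models. \emph{Math. Finance}, 18, 2008.

\bibitem{HT} B. Hassett and Yu. Tschinkel. Geometry of equivariant compactifications of $\mathbb G_a^n$. \emph{Int. Math. Res. Not.}, 1999.

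\bibitem{JL} A. Joffe and G. Letac. Multitype linear fractional branching processes. \emph{J. Appl. Probab.}, 43, 2006.

\bibitem{KS} N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

\bibitem{Knapp} A. W. Knapp. \emph{Lie Groups Beyond an Introduction}. Birkh\"auser, 2nd edition, 2002.

\bibitem{KL} F. Knop and H. Lange. Commutative algebraic groups and intersections of quadrics. \emph{Math. Ann.}, 267, 1984.

\bibitem{KN} S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures I--III. \emph{J. Math. Mech.}, 13--14, 1964--1965.

\bibitem{Koecher} M. Koecher. \emph{An Elementary Approach to Bounded Symmetric Domains}. Rice University, 1969.

\bibitem{Krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 1974.

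\bibitem{Pates} R. Pates. Lyapunov equations: a (fixed) point of view. arXiv:2406.07324, 2024.

\bibitem{PR} R. Pates and A. Rantzer. Optimal control on positive cones. arXiv:2407.18774, 2024.

\bibitem{Rantzer} A. Rantzer. Explicit solution to Bellman equation for positive systems with linear cost. In \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022.

\bibitem{Shayman} M. A. Shayman. Phase portrait of the matrix Riccati equation. \emph{SIAM J. Control Optim.}, 24, 1986.

\bibitem{SW} S. Shnider and P. Winternitz. Classification of systems of nonlinear ordinary differential equations with superposition principles. \emph{J. Math. Phys.}, 25, 1984.

\bibitem{Todorov} E. Todorov. Efficient computation of optimal actions. \emph{Proc. Natl. Acad. Sci. USA}, 106, 2009.

\bibitem{Volkmann} P. Volkmann. Gew\"ohnliche Differentialungleichungen mit quasimonoton wachsenden Funktionen in topologischen Vektorr\"aumen. \emph{Math. Z.}, 127, 1972.

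\bibitem{Walcher} S. Walcher. \"Uber polynomiale, insbesondere Riccatische, Differentialgleichungen mit Fundamentall\"osungen. \emph{Math. Ann.}, 275, 1986.

\bibitem{WL} D. Wu and Y. Lin. Lyapunov and Riccati equations from a positive system perspective. arXiv:2511.17243, 2025.

\end{thebibliography}

\end{document}
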